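\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\Li}{\mathcal{L}_i}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Dynamic Federated Learning When Data Anticipate the Drift: The Exact High-Dimensional Tracking Limit with One Query per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rizk, Vlaski and Sayed bounded the error of federated averaging for smooth, strongly convex risks whose global minimizer follows a random walk. Their drift assumption constrains only the law of the minimizer, so the current data may be correlated with its future motion. In this model, with data that may also depend on past participation, we find the exact minimax time-averaged error of algorithms that query gradients at one point per round. The formula holds for every condition number $\kappa>1$, drift variance $\sigma_q^2>0$ and absolute noise variance $\sigma^2$. A linear predictor at the server attains it in every dimension, and no single-query algorithm improves on it when the dimension tends to infinity before the horizon. For slow drift the error is asymptotic to $\Gamma(\kappa)\sigma\sigma_q/\nu$, where $\nu$ is the strong convexity constant and $\Gamma(\kappa)\sim\pi^{-1}\log\kappa$ is given by elliptic integrals. By contrast, for $\delta$-smooth risks, federated averaging with any local epochs and any step-size up to $1/\delta$ has worst-case error at least of order $\kappa^{1/4}\sigma\sigma_q/\nu$, already for quadratics in the plane.
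\end{abstract}

\section{Introduction}
\noindent A server coordinates $K$ agents, of which $L$ are drawn at random in each round. At time $i$, agent $k$ holds a risk $P_{k,i}$, and the server tries to keep its model $w_i$ close to
\begin{equation}
w_i^o\triangleq\argmin_{w\in\mathbb R^M}P_i(w),\qquad P_i(w)\triangleq\frac1K\sum_{k=1}^KP_{k,i}(w).
\end{equation}
The risks are $\nu$-strongly convex and $\delta$-smooth, with $\kappa=\delta/\nu$, and $w_i^o$ is a random walk whose increments have variance $\sigma_q^2$. For dynamic federated averaging with a small step-size $\mu$, Rizk, Vlaski and Sayed \cite{rizk} state the steady-state bound
\begin{equation}\label{eq:source}
\E\|w_i-w_i^o\|^2\le O(\mu)\,\sigma^2+O(\mu^{-1})\,\sigma_q^2,
\end{equation}
where $\sigma^2=\sigma_s^2+\epsilon^2$ collects the data and model variability. We ask how small the two coefficients can be made, by this algorithm or by another.

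The answer depends on a feature of Assumption~2 in \cite{rizk}. Each increment is independent of the earlier \emph{minimizers}, but it need not be independent of the earlier \emph{data}. For example, the features, which determine the curvature, may change before the best model does. We work with the assumption as stated and obtain three results.
\begin{enumerate}
\item For algorithms with one query point per round and noise variance at most $\sigma^2$, the high-dimensional minimax time-averaged error equals an explicit two-parameter minimum $V$ (Theorem~\ref{thm:main}). The upper bound is dimension-free. The lower bound holds for a number of rounds exponential in $M$. Its instance has a Gaussian random walk as minimizer, and its risks depend on future drift and, when $\sigma>0$, on past participation.
\item As $\sigma_q\to0$ with $\sigma>0$ fixed, $V\sim\Gamma(\kappa)\sigma\sigma_q/\nu$ (Corollary~\ref{cor:slow}). The factor $\Gamma$ tends to the Kalman value $1$ as $\kappa\to1$ and grows like $\pi^{-1}\log\kappa$.
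\item For federated averaging with any local epochs and $\mu\le1/\delta$, the worst-case tracking term in \eqref{eq:source} is at least of order $\sqrt\kappa\,\sigma_q^2/(\mu\nu)$ whenever $M\ge2$. This order is attained with one epoch and small $\mu$ (Theorem~\ref{thm:fedavg}). After tuning, the algorithm pays a factor $\kappa^{1/4}$ under slow drift, where $\log\kappa$ is achievable.
\end{enumerate}

\subsection{Related Works}
The balance between $\mu$ and $\mu^{-1}$ is classical in adaptive filtering \cite{widrow}, where the increments are taken to be independent of the data. Under that extra hypothesis, the usual one-step recursion for stochastic gradient descent gives $O(\mu\sigma^2/\nu+\sigma_q^2/(\mu\nu))$ with no factor of $\kappa$, and our lower bounds do not apply. The bound \eqref{eq:source} carries this balance over to a variant of FedAvg \cite{mcmahan}. It leaves the constants unspecified, so our results do not contradict it.

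For increments that are only bounded in size, \cite{madden} finds the exact worst case of online gradient descent and a lower bound for first-order methods, and \cite{cutler} gives upper bounds with stochastic gradients. Recent lower bounds concern momentum methods under a variation budget \cite{sahu}, drifting affine fixed points \cite{khodadadian}, and client-specific drift \cite{dorn}. We know of no earlier exact minimax value for the model of \cite{rizk}.

Several of our tools are borrowed. Treating a gradient as a sector-bounded feedback follows \cite{lessard}; see \cite{vanscoy} for the filter view of online optimization. Completing a square at each frequency against a non-causal disturbance comes from robust $\mathcal H_2$ analysis \cite{zhou,paganini}. Pairing a predictor with a least favorable spectrum comes from robust filtering \cite{kassam}. Gradient filters with many time scales are used for dynamic regret in \cite{jacobsen24,jacobsen25}, and hard functions are smoothed by infimal convolution in \cite{guzman}. Our contribution is to solve the resulting design problem and to realize its worst case by convex risks that defeat all single-query algorithms, linear or not.

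\section{Algorithm Derivation}
\noindent In round $i\ge0$, the server sends $w_i$ to a uniformly drawn set $\Li$ of $L$ agents, and each returns a mini-batch gradient at $w_i$. We write the average reply and the error as
\begin{equation}
y_i=g_i+s_i,\qquad g_i\triangleq\nabla P_i(w_i),\qquad e_i\triangleq w_i-w_i^o .
\end{equation}
A \emph{single-query algorithm} is any rule, possibly randomized, that computes $w_i$ from the earlier individual replies and the identities of their senders. This class includes one-epoch federated averaging, server momentum, adaptive step-sizes and stored control variates. Multiple local epochs are treated in Section~\ref{sec:fedavg}.

For a design parameter $\lambda\in(0,1)$, let
\begin{equation}
c\triangleq\frac{\delta+\nu}2,\qquad\rho\triangleq\frac{\delta-\nu}{\delta+\nu},\qquad\alpha\triangleq c(1-\lambda).
\end{equation}
If the risk had constant curvature $\alpha$, the long step $v_i=w_i-y_i/\alpha$ would be a noisy observation of $w_i^o$. In general,
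\begin{equation}\label{eq:v}
v_i=w_i^o-r_i/\alpha,\qquad r_i\triangleq y_i-\alpha e_i,
\end{equation}
where the residual $r_i$ may be correlated with the drift. We take $w_i$ to be a linear prediction of $v_i$ from its past, and later choose the predictor that best resists this correlation.

Let $z$ denote the unit delay. On the circle $z=e^{\mathrm j\omega}$, write
\[
\Omega\triangleq|1-z|^2,\qquad\avg f\triangleq\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\omega,
\]
and recall that $\avg{\log\Omega}=0$. Let $F$ have real coefficients and be analytic near the closed unit disc, with $F(0)=1$. The prediction-error filter is $H(z)=(1-z)F(z)=\sum_{t\ge0}H_tz^t$. We call $(\lambda,F)$ \emph{admissible} if $\lambda>\rho^2$ and $\lambda|H|^2<1$ on the circle.

\begin{algorithm}
\caption{(Federated Tracking by Linear Prediction)}\label{alg}
\begin{algorithmic}
\STATE \textbf{input} an admissible pair $(\lambda,F)$; set $w_0=0$
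\FOR{$i=0,1,2,\ldots$}
\STATE Draw $\Li$ and average the gradients returned at $w_i$ to get $y_i$.
\STATE $v_i=w_i-y_i/\alpha$
\STATE $w_{i+1}=-\sum_{t=1}^{i+1}H_t\,v_{i+1-t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The weights $H_t$ decay geometrically. The choice
\begin{equation}\label{eq:sgd}
F(z)=\frac1{1-(1-\mu\alpha)z}
\end{equation}
gives $w_{i+1}=w_i-\mu y_i$, which is federated averaging with one epoch.

We will use spectral factorization in the following form. If $f$ is even, positive and real-analytic on the circle, then $f=|G|^2$ for a function $G$ with real coefficients that is analytic and zero-free near the closed disc, with $G(0)=\exp\avg{\frac12\log f}$. We call $G$ the \emph{outer factor} of $f$. It is obtained by exponentiating the analytic half of the Fourier series of $\log f$.

\section{Convergence Analysis}
\subsection{Modeling Conditions}
\noindent An \emph{instance} is a random sequence of local risks that satisfies the following conditions.

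\begin{assumption}\label{as:convex}
Each $P_{k,i}$ is $\nu$-strongly convex with a $\delta$-Lipschitz gradient, where $0<\nu<\delta$.\qed
\end{assumption}

\begin{assumption}\label{as:drift}
We have $\E\|w_0^o\|^2<\infty$. For $i\ge1$, the increment $q_i=w_i^o-w_{i-1}^o$ has zero mean, is independent of $w_j^o$ for each $j<i$, and satisfies $\E\|q_i\|^2=\sigma_q^2>0$.\qed
\end{assumption}

\begin{assumption}\label{as:noise}
Let $\mathcal F_i$ be generated by the whole path $(w_j^o)_{j\ge0}$, the risks and models up to time $i$, and the earlier replies. Then
\begin{equation}
\E[s_i\mid\mathcal F_i]=0,\qquad\E\|s_i\|^2\le\beta^2\,\E\|e_i\|^2+\sigma^2 .
\end{equation}
\qed
\end{assumption}

\noindent The first two conditions are taken from \cite{rizk}. The variance bound has the form given in Lemma~1 of that paper. The zero-mean condition holds when the sampling in each round is independent of the path, the current risks and the past. In our lower-bound instances each agent has one sample, so its loss equals its risk, and the local minimizers stay at bounded mean-square distance from $w_i^o$. These instances therefore meet all the assumptions of \cite{rizk}.

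\subsection{Error Recursion}
\noindent Extend all sequences by zero to negative times. Algorithm~\ref{alg} gives $(Hv)_i=v_i-w_i=-y_i/\alpha$. With \eqref{eq:v}, this becomes
\begin{equation}\label{eq:rec}
y=Hr-\alpha Fd,\qquad d_0=w_0^o,\quad d_i=q_i\ \ (i\ge1).
\end{equation}
Convexity enters through the quantity
\begin{equation}
\Psi(g,e)\triangleq\E\,(g-\nu e)\tr(\delta e-g).
\end{equation}
Assumption~\ref{as:convex} implies $(\nu+\delta)g_i\tr e_i\ge\nu\delta\|e_i\|^2+\|g_i\|^2$ \cite[Thm.~2.1.12]{nesterov}, so $\Psi(g_i,e_i)\ge0$.

\begin{lemma}\label{lem:energy}
Let $e,g,s$ be square-integrable with $\E s\tr e=\E s\tr g=0$. Put $y=g+s$ and $r=y-\alpha e$. For every $\lambda\in(0,1)$,
\begin{equation}
c^2(\lambda-\rho^2)\E\|e\|^2+\Psi(g,e)=\E\|s\|^2+\frac{\lambda\E\|y\|^2-\E\|r\|^2}{1-\lambda}.
\end{equation}
\end{lemma}
\begin{proof}
Expanding $r$ and $y$ shows that the right side equals $2c\,\E g\tr e-\E\|g\|^2-c^2(1-\lambda)\E\|e\|^2$. So does the left side, because $\nu\delta=c^2(1-\rho^2)$.
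\end{proof}

\noindent Whenever $\lambda|H|^2<1$ on the circle, define
\begin{equation}\label{eq:h}
h\triangleq\frac{\lambda|H|^2}{1-\lambda|H|^2},\qquad\tau\triangleq\exp\avg{-\log(1+h)}.
\end{equation}
Jensen's inequality and $H_0=1$ give
\begin{equation}\label{eq:tau}
\tau\le1-\lambda\avg{|H|^2}\le1-\lambda .
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:convex}--\ref{as:noise}, in any dimension and for any $T\ge1$, Algorithm~\ref{alg} with an admissible pair satisfies
\begin{equation}\label{eq:upper}
\frac{1-\beta^2C_s}{T}\sum_{i<T}\E\|e_i\|^2\le C_s\sigma^2+C_q\sigma_q^2+\frac{C_q\,\E\|w_0^o\|^2}{T},
\end{equation}
where
\begin{equation}
C_s\triangleq\frac{1-\lambda-\tau}{c^2(1-\lambda)(\lambda-\rho^2)},\qquad C_q\triangleq\frac{(1-\lambda)\avg{h/\Omega}}{\lambda-\rho^2}.
\end{equation}
\end{theorem}
\begin{proof}
All second moments are finite by induction. Replace $r_i$ and $d_i$ by zero for $i\ge T$, and define $y$ by \eqref{eq:rec}. By causality, this does not change $y_i$ for $i<T$.

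Let $U$ be the outer factor of $1-\lambda|H|^2$, so that $U(0)^2=\tau$. Using hats for Fourier transforms, define the two-sided sequence $r^\circ$ by $\hat r^\circ=-\lambda\alpha\overline HF\hat d/|U|^2$. Completing the square gives
\begin{equation}\label{eq:square}
\lambda\|H\hat r-\alpha F\hat d\|^2-\|\hat r\|^2=\alpha^2\frac h\Omega\|\hat d\|^2-\|U(\hat r-\hat r^\circ)\|^2 .
\end{equation}
By Assumption~\ref{as:drift}, $\E d_i\tr d_j=0$ for $i\ne j$. Hence $\E\|\hat d\|^2\le\E\|w_0^o\|^2+T\sigma_q^2$ at every frequency.

The sequence $r^\circ$ depends only on the path, and $U$ is causal. For $0\le i<T$, the $i$th term of $U(r-r^\circ)$ is therefore $U(0)s_i$ plus an $\mathcal F_i$-measurable vector. Its mean square is at least $\tau\E\|s_i\|^2$. Integrating \eqref{eq:square} and using Parseval's identity, we find
\[
\sum_{i<T}\big(\lambda\E\|y_i\|^2-\E\|r_i\|^2\big)\le\alpha^2\avg{h/\Omega}\big(\E\|w_0^o\|^2+T\sigma_q^2\big)-\tau\sum_{i<T}\E\|s_i\|^2 .
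\]
Lemma~\ref{lem:energy} and $\Psi(g_i,e_i)\ge0$ now yield
\[
\sum_{i<T}\E\|e_i\|^2\le C_s\sum_{i<T}\E\|s_i\|^2+C_q\big(\E\|w_0^o\|^2+T\sigma_q^2\big).
\]
Since $C_s\ge0$ by \eqref{eq:tau}, Assumption~\ref{as:noise} completes the proof.
\end{proof}

\noindent The coefficients $C_s$ and $C_q$ play the roles of $O(\mu)$ and $O(\mu^{-1})$ in \eqref{eq:source}. They are now controlled by a whole filter instead of one step-size.

\section{Minimax Analysis}
\subsection{The Optimal Filter}
\noindent For $a>0$ and $b\ge0$, let $h(\omega)$ be the nonnegative root of
\begin{equation}\label{eq:quad}
h\,(1+h+b\Omega)=a\Omega,
\end{equation}
and set
\begin{equation}\label{eq:params}
\lambda=\exp\avg{\log\frac h{1+h}},\qquad\tau=\exp\avg{\log\frac1{1+h}}.
\end{equation}
The function $h/\Omega=a/(1+h+b\Omega)$ is positive and real-analytic. Let $F$ be the outer factor of $h/(\lambda\Omega(1+h))$. Then $F(0)=1$ and $\lambda|H|^2=h/(1+h)<1$, which agrees with \eqref{eq:h}. The pair is admissible exactly when $\lambda>\rho^2$. This happens for $b=0$ and large $a$, since then $\lambda\to1$. Define
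\begin{equation}\label{eq:V}
D(a,b)\triangleq(1-\lambda)\avg{h/\Omega}\sigma_q^2+\frac{1-\lambda-\tau}{c^2(1-\lambda)}\,\sigma^2,
\qquad
V\triangleq\inf_{a,b:\ \lambda>\rho^2}\ \frac{D(a,b)}{\lambda-\rho^2}.
\end{equation}
The ratio in \eqref{eq:V} is $C_s\sigma^2+C_q\sigma_q^2$, and $D>0$ by \eqref{eq:tau}.

\begin{theorem}\label{thm:main}
Consider Assumptions~\ref{as:convex}--\ref{as:noise} with $\beta=0$, and let $L<K$ if $\sigma>0$. The infimum in \eqref{eq:V} is attained, and the following statements hold.
\begin{enumerate}
\item[(a)] With a minimizing $(a,b)$, Algorithm~\ref{alg} satisfies, on every instance in every dimension,
\[
\frac1T\sum_{i<T}\E\|e_i\|^2\le V+\frac{C_q\,\E\|w_0^o\|^2}T .
\]
\item[(b)] For every $V'<V$ there are $R,c_0,M_0>0$ with the following property. In each dimension $M\ge M_0$ there is an instance, with i.i.d.\ Gaussian increments and $\E\|w_0^o\|^2=R^2$, on which every single-query algorithm has
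\[
\E\|e_i\|^2\ge V'\qquad\text{for all }0\le i\le e^{c_0M}.
\]
\end{enumerate}
\end{theorem}

\noindent The initial radius $R$ does not depend on $M$ or on the horizon. Thus $V$ is the minimax time-averaged error when $M$, $T$ and $R$ tend to infinity in that order. To prove (b), we construct Gaussian signals that are extremal for the proof of Theorem~\ref{thm:upper}, and then realize them by convex risks.

\subsection{Least Favorable Signals}
\noindent Call $(a,b)$ \emph{calibrated} if $\tau\sigma^2=\alpha^2\sigma_q^2b$, that is, if
\begin{equation}\label{eq:cal}
(1-\lambda)^2\,\frac b\tau=\frac{\sigma^2}{c^2\sigma_q^2}.
\end{equation}
Here we do not require $\lambda>\rho^2$. Define
\begin{equation}
J(a,b)\triangleq\sigma_q^2\Big(\frac a\lambda-a-b-\avg{h/\Omega}\Big),\qquad
\Psi^\star(a,b)\triangleq c^2\big(D-(\lambda-\rho^2)J\big).
\end{equation}
To bound $J$ from below, put $\zeta=(1+h)/((a+b)\Omega)$. Equation \eqref{eq:quad} gives $a(1+h)/h=(a+b)(1+\zeta)$ and $h/\Omega=a\zeta/(1+\zeta)$. Using $e^x\ge1+x$, we get
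\[
J\ge\sigma_q^2(a+b)\avg{\log(1+\zeta)-\frac\zeta{1+\zeta}}>0.
\]
The integrand is positive, and it is at least $\log2-\frac12$ when $|\omega|\le(a+b)^{-1/2}$. Therefore
\begin{equation}\label{eq:Jinf}
J(a,b)\to\infty\quad\text{as }a+b\to\infty .
\end{equation}

Let $(q_i)_{i\in\mathbb Z}$ and $(n_i)_{i\in\mathbb Z}$ be independent scalar Gaussian white sequences with variances $\sigma_q^2$ and $\sigma^2$. With $U$ the outer factor of $1/(1+h)$, define the stationary sequences
\begin{equation}\label{eq:signals}
r^\star=-\frac{\alpha h}{1-z}\,q+\frac{\sqrt\tau}U\,n,\qquad
y^\star=Hr^\star-\alpha Fq,\qquad
e^\star=\frac{y^\star-r^\star}\alpha,\qquad
g^\star=y^\star-n .
\end{equation}
The filter $h/(1-z)=(1-\bar z)h/\Omega$ is smooth and two-sided. This is where future drift enters.

\begin{lemma}\label{lem:signals}
For a calibrated pair, the following statements hold.
\begin{enumerate}
\item[(i)] The pair $(e_i^\star,g_i^\star)$ is a function of $q$ and $(n_j)_{j<i}$, and is independent of $(y_j^\star)_{j<i}$.
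\item[(ii)] The variable $q_i+e_i^\star-e_{i-1}^\star$ is a function of $(y_j^\star)_{j<i}$.
\item[(iii)] We have $\E(e_i^\star)^2=J$ and $\Psi(g_i^\star,e_i^\star)=\Psi^\star$.
\end{enumerate}
\end{lemma}
\begin{proof}
Substitution gives $y^\star=-\alpha(1+h)Fq+(\sqrt\tau H/U)n$. The filters acting on $n$ in $r^\star$ and $y^\star$ are causal with constant term one. This proves the first claim in (i).

By \eqref{eq:quad} and calibration, the spectra and the cross-spectrum are
\begin{align*}
S_{yy}&=\alpha^2\sigma_q^2(1+h)|F|^2(1+h+b\Omega)=\alpha^2\sigma_q^2\,a/\lambda,\\
S_{rr}&=\alpha^2\sigma_q^2\big(h^2/\Omega+b(1+h)\big)=\alpha^2\sigma_q^2\,(a+b-h/\Omega),\\
S_{ry}&=\alpha^2\sigma_q^2\,\overline H\big(h(1+h)/\Omega+b(1+h)\big)=\alpha^2\sigma_q^2\,(a+b)\overline H,
\end{align*}
where $S_{ry}=\sum_t\E[r_i^\star y_{i-t}^\star]z^t$. So $y^\star$ is white. Since $\overline H$ has no positive powers of $z$, $r_i^\star$ is uncorrelated with $(y_j^\star)_{j<i}$. The same is true of $n_i$, and joint Gaussianity completes (i).

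Next, $(1-z)r^\star-\alpha q=F^{-1}y^\star$, and hence
\[
q+(1-z)e^\star=\alpha^{-1}(1-z-F^{-1})\,y^\star .
\]
The filter on the right is causal with zero constant term, which proves (ii).

Finally, $\E r_i^\star y_i^\star=\alpha^2\sigma_q^2(a+b)$, so expanding $\E(y_i^\star-r_i^\star)^2$ gives $\alpha^2J$. Also,
\[
\lambda\E(y_i^\star)^2-\E(r_i^\star)^2=\alpha^2\sigma_q^2\avg{h/\Omega}-\tau\sigma^2 .
\]
Lemma~\ref{lem:energy} with $s=n_i$ now gives $c^2(\lambda-\rho^2)J+\Psi(g_i^\star,e_i^\star)=c^2D$.
\end{proof}

\subsection{The Hard Instance}
\begin{lemma}\label{lem:hard}
If $(a,b)$ is calibrated and $\Psi^\star>0$, then statement (b) of Theorem~\ref{thm:main} holds for every $V'<J$. In particular, $J\le V$.
\end{lemma}
\begin{proof}
\emph{Step 1: drift and noise.} Use $M$ independent copies of \eqref{eq:signals}, scaled by $M^{-1/2}$, as coordinates. Draw $w_0^o\sim\mathcal N(0,R^2I/M)$ independently, and let $w_i^o=w_{i-1}^o+q_i$ for $i\ge1$.

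For $i\ge0$, we generate $n_i$ by agent sampling. Let $\chi_{k,i}$ be independent, centered, isotropic Gaussian vectors with $\E\|\chi_{k,i}\|^2=\sigma^2/(L^{-1}-K^{-1})$, or zero if $\sigma=0$. Put
\begin{equation}\label{eq:offsets}
\xi_{k,i}=\chi_{k,i}-\frac1K\sum_{l=1}^K\chi_{l,i},\qquad n_i=\frac1L\sum_{k\in\Li}\xi_{k,i}.
\end{equation}
Given $\Li$, the vector $n_i$ has law $\mathcal N(0,\sigma^2I/M)$ and is uncorrelated with the deviations $(\xi_{k,i}-n_i)_{k\in\Li}$. It is therefore independent of $\Li$ and these deviations jointly.

\emph{Step 2: risks.} Define
\[
\bar w_i=w_i^o+e_i^\star,\qquad p_i=g_i^\star-\nu e_i^\star,\qquad\theta=\frac1{\delta-\nu},\qquad\gamma=\frac{\theta\Psi^\star}{2J},
\]
and let
\begin{align*}
f_i(w)&=(1+\theta\gamma)\,p_i\tr(w-w_i^o)+\frac\gamma2\big(\|w-\bar w_i\|^2-\|e_i^\star\|^2\big),\\
P_i(w)&=\frac\nu2\|w-w_i^o\|^2+\min_{w'}\Big\{\max(f_i(w'),0)+\frac{\|w-w'\|^2}{2\theta}\Big\},\\
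P_{k,i}(w)&=P_i(w)+\xi_{k,i}\tr w .
\end{align*}
The minimum is the Moreau envelope of a convex function. It is convex, and its gradient is $(1/\theta)$-Lipschitz and equals $(w-w')/\theta$ for the minimizing $w'$ \cite{moreau}. It is nonnegative and vanishes at $w_i^o$, because $f_i(w_i^o)=0$. Thus Assumption~\ref{as:convex} holds, $w_i^o$ minimizes $P_i$, and Assumption~\ref{as:drift} holds.

By Lemma~\ref{lem:signals}(i), the risks at time $i$ are fixed before $\Li$ is drawn. The offsets sum to zero and $s_i=n_i$, so Assumption~\ref{as:noise} holds with $\beta=0$. The $k$th local minimizer lies within $\|\xi_{k,i}\|/\nu$ of $w_i^o$. The instance does not depend on the algorithm.

\emph{Step 3: replies.} Consider a query $w=\bar w_i+\Delta$, where $\Delta$ is a multiple of a unit vector $u$. Suppose that
\begin{equation}\label{eq:good}
p_i\tr e_i^\star-\theta\|p_i\|^2-\frac\gamma2\|e_i^\star\|^2-\frac{(p_i\tr u)^2}{2\gamma}>0 .
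\end{equation}
Set $\Delta'=\Delta/(1+\theta\gamma)$ and $w'=\bar w_i+\Delta'-\theta p_i$. Direct calculation gives $\nabla f_i(w')=p_i+\gamma\Delta'=(w-w')/\theta$ and
\[
f_i(w')=(1+\theta\gamma)\big(p_i\tr e_i^\star-\theta\|p_i\|^2\big)+p_i\tr\Delta'+\frac\gamma2\|\Delta'\|^2+\frac\gamma2\big(\theta^2\|p_i\|^2-\|e_i^\star\|^2\big).
\]
Since $p_i\tr\Delta'+\frac\gamma2\|\Delta'\|^2\ge-(p_i\tr u)^2/(2\gamma)$, condition \eqref{eq:good} implies $f_i(w')>0$. So $w'$ is the minimizer in the envelope, and agent $k$ replies
\begin{equation}\label{eq:reply}
\nabla P_{k,i}(w)=y_i^\star+\Big(\nu+\frac\gamma{1+\theta\gamma}\Big)\Delta+(\xi_{k,i}-n_i).
\end{equation}
This holds however large $\Delta$ is.

\emph{Step 4: what the server learns.} Consider the \emph{ideal run}, in which the algorithm always receives the right side of \eqref{eq:reply}. It agrees with the real run until \eqref{eq:good} first fails.

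Let $\mathcal G_i$ be generated by $\bar w_0$, all $y_j^\star$ with $j<i$, the earlier sampled sets and deviations, and the algorithm's random seed. By Lemma~\ref{lem:signals}(ii), $\bar w_i$ is $\mathcal G_i$-measurable. By induction, so are the ideal query $\bar w_i+\Delta_i$ and the direction $u_i$ of $\Delta_i$. If $\Delta_i=0$, we let $u_i$ be a fixed unit vector.

Write $\check p_i=\E[p_i\mid\mathcal G_i]$ and $\check e_i=\E[e_i^\star\mid\mathcal G_i]$. By Lemma~\ref{lem:signals}(i), these are coordinatewise Gaussian regressions on the single residual $\bar w_0-\E[\bar w_0\mid(y_j^\star)_{j<i}]$. This residual has mean square at least $R^2$. Its covariances with $p_i$ and $e_i^\star$ equal those of $e_0^\star$. The Cauchy--Schwarz inequality therefore gives
\[
\E\|\check p_i\|^2\le\frac{J\,\E\|p_0\|^2}{R^2},\qquad\E\|\check e_i\|^2\le\frac{J^2}{R^2}.
\]
Fix $V''\in(V',J)$. Choose $R$, independently of $M$, so that $J\,\E\|p_0\|^2/(\gamma R^2)\le\theta\Psi^\star/4$ and $J-2J^2/R^2>V''$.

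By Lemma~\ref{lem:signals}(iii), the first three terms of \eqref{eq:good} have total mean $3\theta\Psi^\star/4$. Moreover,
\begin{align*}
\frac{(p_i\tr u_i)^2}{2\gamma}&\le\frac{\|\check p_i\|^2+((p_i-\check p_i)\tr u_i)^2}{\gamma},\\
\|e_i^\star+\Delta_i\|^2&\ge\|e_i^\star\|^2-2\|\check e_i\|^2-2((e_i^\star-\check e_i)\tr u_i)^2 .
\end{align*}
Given $\mathcal G_i$, the two projections on the right are centered Gaussians of variance $O(1/M)$. Each of $p_i\tr e_i^\star$, $\|p_i\|^2$, $\|e_i^\star\|^2$, $\|\check p_i\|^2$ and $\|\check e_i\|^2$ is an average of $M$ i.i.d.\ products of Gaussians, whose variances are bounded uniformly in $i$. Bernstein's inequality then gives constants $C,c_0>0$, independent of $i$, $M$ and the algorithm, such that in the ideal run
\[
\Pr\big\{\text{\eqref{eq:good} holds and }\|e_i^\star+\Delta_i\|^2\ge V''\big\}\ge1-Ce^{-2c_0M}.
\]
Take a union bound over $i\le e^{c_0M}$. With probability at least $1-2Ce^{-c_0M}$, the two runs agree and $\|e_i\|^2\ge V''$ in all these rounds. This proves (b) for large $M$.

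Finally, apply this conclusion to Algorithm~\ref{alg} with any admissible pair, take $T=\lfloor e^{c_0M}\rfloor$, and let $M\to\infty$ in \eqref{eq:upper}. We get $V'\le C_s\sigma^2+C_q\sigma_q^2$ for every $V'<J$, and hence $J\le V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $a$ and increase $b$. By \eqref{eq:quad}, $h$ decreases and $bh=a-h(1+h)/\Omega$ increases. Thus $1-\lambda$ increases, and $b/\tau=\exp\avg{\log(b+bh)}$ increases strictly from $0$ to $\infty$. So \eqref{eq:cal} has a unique solution $b(a)\ge0$. It is continuous in $a$, by strict monotonicity and joint continuity.

Follow the curve $(a,b(a))$. Since $h\le a\Omega$, we have $\lambda\le a$, and so $\Psi^\star\ge c^2D>0$ for $a\le\rho^2$. If $\Psi^\star$ stayed positive for all $a$, Lemma~\ref{lem:hard} would give $J\le V<\infty$ along the whole curve, contradicting \eqref{eq:Jinf}. Hence $\Psi^\star$ has a first zero $a_*$.

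At $a_*$ we have $(\lambda-\rho^2)J=D>0$. The pair is therefore admissible, and $J=D/(\lambda-\rho^2)\ge V$. Lemma~\ref{lem:hard} applies at every $a<a_*$. Letting $a\uparrow a_*$ shows that $J=V$ at $a_*$, that the infimum is attained there, and that (b) holds. Statement (a) is Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Slow Drift}
\noindent Small step-sizes correspond to $\sigma_q\ll\sigma/\delta$. In this regime \eqref{eq:V} reduces to the complete elliptic integrals
\[
\mathsf K(\ell)=\int_0^{\pi/2}(1-\ell\sin^2\phi)^{-1/2}d\phi,\qquad
\mathsf E(\ell)=\int_0^{\pi/2}(1-\ell\sin^2\phi)^{1/2}d\phi .
\]

\begin{corollary}\label{cor:slow}
Fix $\nu<\delta$ and $\sigma>0$. As $\sigma_q\to0$,
\begin{equation}
V\sim\Gamma(\kappa)\,\frac{\sigma\sigma_q}\nu,\qquad
\Gamma(\kappa)\triangleq\frac8{\pi(1+\kappa)}\ \min_{\rho^2<\ell<1}\ \frac{\mathsf K(\ell)-\mathsf E(\ell)}{\ell-\rho^2}.
\end{equation}
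The same asymptotic minimax value holds for any fixed $\beta\ge0$. Moreover, $\Gamma(\kappa)\to1$ as $\kappa\to1$, and $\Gamma(\kappa)=\pi^{-1}\log\kappa+O(\log\log\kappa)$ as $\kappa\to\infty$.
\end{corollary}
\begin{proof}
Fix $\ell\in(\rho^2,1)$, put $\eta=\ell/(1-\ell)$ and $a=\eta b$, and let $b\to\infty$. With $t=\sqrt{b\Omega}$, equation \eqref{eq:quad} reads $t^2=h(1+h)/(\eta-h)$. Thus $h$ increases from $0$ to $\eta$ as a function of $t$. Write $\lambda=\ell e^{-X}$ and $\tau=(1-\ell)e^Y$, where
\[
X=\avg{\log\frac{\ell(1+h)}h},\qquad Y=\avg{\log\frac{1+\eta}{1+h}}.
\]
For a nonnegative, decreasing, integrable function $f$, dominated convergence gives $\pi\sqrt b\,\langle f(\sqrt{b\Omega})\rangle\to\int_0^\infty f(t)\,dt$. Apply this to the two integrands above and to $h/t^2$, and integrate by parts. With $d\varpi=dh/\sqrt{h(1+h)(\eta-h)}$ on $(0,\eta)$, we obtain
\[
\pi\sqrt b\,X\to\int d\varpi,\qquad
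\pi\sqrt b\,Y\to\int h\,d\varpi,\qquad
\frac{\pi\avg{h/\Omega}}{\sqrt b}\to\int(\eta-h)\,d\varpi .
\]
Let $G=\mathsf K-\mathsf E$, and recall that $G'(\ell)=\mathsf E(\ell)/(2(1-\ell))$. The substitution $h=\eta\cos^2\phi$ gives
\[
\int(\eta-h)\,d\varpi=\frac{2G(\ell)}{\sqrt{1-\ell}},\qquad
\int(1+h)\,d\varpi=\frac{2\mathsf E(\ell)}{\sqrt{1-\ell}}.
\]

Along this ray, the left side of \eqref{eq:cal} is continuous, tends to $0$ as $b\to0$, and is asymptotic to $(1-\ell)b$ as $b\to\infty$. So there are calibrated pairs with $\sqrt b\sim\sigma/(c\sigma_q\sqrt{1-\ell})$. We also have
\[
1-\lambda-\tau=(1-\ell)(\eta X-Y)+O(1/b),\qquad
J=\sigma_q^2\big(b(1+\eta)(e^X-1)-\avg{h/\Omega}\big).
\]
Substituting the limits yields
\[
D\sim\frac{4\sigma\sigma_q}{\pi c}\,G(\ell),\qquad J\sim\frac{4\sigma\sigma_q}{\pi c}\,G'(\ell).
\]

Put $W=\pi cV/(4\sigma\sigma_q)$ and $Q(\ell)=G(\ell)/(\ell-\rho^2)$. By \eqref{eq:V}, $\limsup W\le\min Q$. The function $Q$ tends to infinity at both endpoints, and $Q'<0$ near $\rho^2$. Let $\ell_*$ be the first zero of $Q'$. For $\ell<\ell_*$ we have $G>(\ell-\rho^2)G'$, so $\Psi^\star>0$ for small $\sigma_q$. Lemma~\ref{lem:hard} then gives $\liminf W\ge G'(\ell)$. As $\ell\uparrow\ell_*$, this bound tends to $Q(\ell_*)\ge\min Q$, which proves the formula.

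For these filters $C_s=O(b^{-1/2})\to0$, so a fixed $\beta$ does not affect the limit in \eqref{eq:upper}. The hard instances are valid for every $\beta\ge0$.

The limit at $\kappa=1$ follows from $G(\ell)\ge\pi\ell/4$ and $G(\ell)\sim\pi\ell/4$ as $\ell\to0$, by taking $\ell=\rho$. For large $\kappa$, put $1-\ell=x(1-\rho^2)$ and use $G(\ell)=-\frac12\log(1-\ell)+O(1)$. Then
\[
\Gamma(\kappa)=\frac{1+\kappa}{\pi\kappa}\min_{0<x<1}\frac{\log(\kappa/x)+O(1)}{1-x}.
\]
This is at least $\pi^{-1}\log\kappa-O(1)$, and $x=1/\log\kappa$ gives the upper estimate.
\end{proof}

\section{Analysis of Federated Averaging}\label{sec:fedavg}
\noindent In the algorithm of \cite{rizk}, each sampled agent $k$ starts at $w_i$ and takes $E_k$ gradient steps of size $\mu/E_k$. The server then averages the results. We show that a slowly rotating curvature can align drift increments that would otherwise cancel.

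\begin{theorem}\label{thm:fedavg}
There is an absolute constant $c_1>0$ for which the following statements hold.
\begin{enumerate}
\item[(a)] Fix $M\ge2$, $L<K$, any epoch sizes $E_k\ge1$, and $0<\mu\le1/\delta$. There is an instance with Gaussian increments, $\beta=0$, and quadratic risks independent of the sampling, on which federated averaging satisfies
\[
\liminf_{i\to\infty}\E\|e_i\|^2\ge c_1\Big(\frac{\mu\sigma^2}\nu+\frac{\sqrt\kappa\,\sigma_q^2}{\mu\nu}\Big)\ge2c_1\,\kappa^{1/4}\,\frac{\sigma\sigma_q}\nu .
\]
\item[(b)] If all $E_k=1$, $w_0=0$, $\mu\le1/(2\delta)$ and $\mu\beta^2\le\nu/4$, then on every instance
\[
\limsup_{T\to\infty}\frac1T\sum_{i<T}\E\|e_i\|^2\le4\Big(\frac{\mu\sigma^2}\nu+\frac{\sqrt\kappa\,\sigma_q^2}{\mu\nu}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), we construct two instances and use the worse one.

\emph{Constant curvature.} Take $P_{k,i}(w)=\frac\nu2\|w-w_i^o\|^2+\xi_{k,i}\tr w$, with the offsets \eqref{eq:offsets} and an independent Gaussian walk. Put $t_k=1-(1-\mu\nu/E_k)^{E_k}\in[\mu\nu/2,\mu\nu]$, and let $\bar t$ be its mean over $\Li$. Then
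\[
e_{i+1}=(1-\bar t)e_i-\frac1{\nu L}\sum_{k\in\Li}t_k\xi_{k,i}-q_{i+1}.
\]
Given $\Li$, the three terms are uncorrelated. By the Cauchy--Schwarz inequality, the middle one has variance at least $\bar t^{\,2}\sigma^2/\nu^2\ge\mu^2\sigma^2/4$. Hence
\[
\liminf_i\E\|e_i\|^2\ge\frac{\mu\sigma^2}{8\nu}+\frac{\sigma_q^2}{2\mu\nu}.
\]
This proves (a) for $\kappa<132^2$. For larger $\kappa$, it remains to obtain the drift term.

\emph{Rotating curvature.} We work in a plane, with isotropic Gaussian increments. Any other coordinates have curvature $\nu$ and no drift. All agents hold the same quadratic risk, minimized at $w_i^o$, whose Hessian $\Sigma_i$ has eigenvalues $\nu$ and $\delta$. Its orientation will be a function of the path. The conditional mean $\bar e_i$ of the error given the path then obeys
\[
\bar e_{i+1}=A_i\bar e_i-q_{i+1},\qquad A_i=\frac1K\sum_{k=1}^K\Big(I-\frac\mu{E_k}\Sigma_i\Big)^{E_k}.
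\]
The symmetric matrix $A_i$ has eigenvalues $a_1\in[1-\mu\nu,e^{-\mu\nu}]$ and $a_2\in[1-\mu\delta,e^{-\mu\delta}]$. In particular, $a_1-a_2\ge\mu\delta/2$.

Given $\varphi\ne0$, place the $\nu$-eigenvector at an angle $\psi$ from $\varphi$, where $|\psi|\le\arcsin\kappa^{-1/2}$. Then
\[
1>\frac{\|A_i\varphi\|}{\|\varphi\|}\ge a_1\cos^2\psi+a_2\sin^2\psi\ge1-2\mu\nu .
\]
The sine of the angle between $\varphi$ and $A_i\varphi$ is at least $(a_1-a_2)|\sin\psi\cos\psi|$. By continuity in $\psi$, we can therefore turn $\varphi$ in either direction by any angle up to $\mu\sqrt{\nu\delta}/3$. Every direction can be reached in
\[
m=\Big\lceil\frac{3\pi}{\mu\sqrt{\nu\delta}}\Big\rceil\le\frac{11}{\mu\sqrt{\nu\delta}}
\]
steps.

Divide time into periods of length $3m$, and index one period by $j=0,\ldots,3m$. Let $S=q_{m+1}+\dots+q_{2m}$, and fix a unit vector $u$ common to all periods. Working backwards, set $\varphi_{3m}=u$ and $\varphi_j=A_j\varphi_{j+1}$. Choose the Hessians as functions of $S$, by the same rule in each period, so that $\varphi_j$ points along $-S$ for $m\le j\le2m$ and $\varphi_0$ points along $u$. Throughout the period,
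\[
1\ge\|\varphi_j\|\ge1-6m\mu\nu\ge\tfrac12,\qquad
\varphi_{j+1}\tr\bar e_{j+1}=\varphi_j\tr\bar e_j-\varphi_{j+1}\tr q_{j+1}.
\]

For $m<j\le2m$ we have $\E[q_j\mid S]=S/m$, so $-\E\varphi_j\tr q_j\ge\E\|S\|/(2m)$. For the other indices, $q_j$ is independent of $S$ and this expectation is zero. Also, $\bar e_0$ is independent of $S$, and $\E\|S\|=\sigma_q\sqrt{\pi m}/2$. The value $Z_n$ of $\E u\tr\bar e$ at the start of period $n$ therefore satisfies
\[
Z_{n+1}\ge\vartheta Z_n+\frac{\sigma_q\sqrt m}3,\qquad\vartheta=\E\|\varphi_0\|\in[1-6m\mu\nu,1).
\]
It follows that $\liminf Z_n\ge\sigma_q/(18\mu\nu\sqrt m)$. At every time $j$ in period $n$, we have $\E\|e_j\|\ge\E\varphi_j\tr\bar e_j\ge\vartheta Z_n$. Consequently,
\[
\liminf_i\E\|e_i\|^2\ge\frac{\sigma_q^2}{36^2\mu^2\nu^2m}\ge\frac{\sqrt\kappa\,\sigma_q^2}{11\cdot36^2\,\mu\nu},
\]
which completes (a).

For (b), use \eqref{eq:sgd} with $\alpha=\nu/2$. Then $1-\lambda=1/(1+\kappa)\le\lambda-\rho^2$. Put $\varepsilon=\mu\alpha$ and $\varepsilon'=1-\lambda-\varepsilon\ge(1-\lambda)/2$. We have
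\[
1-\lambda|H|^2=|F|^2(\varepsilon^2+\varepsilon'\Omega)>0,
\]
so the pair is admissible. Since $\avg{\log|F|}=\avg{\log\Omega}=0$, we also have $\tau\ge\varepsilon'$. Therefore
\[
C_s\le\frac\varepsilon{\alpha^2}=\frac{2\mu}\nu,\qquad
C_q\le\avg{\frac1{\varepsilon^2+\varepsilon'\Omega}}=\frac1{\varepsilon\sqrt{\varepsilon^2+4\varepsilon'}}\le\frac{2\sqrt\kappa}{\mu\nu}.
\]
As $\beta^2C_s\le\frac12$, Theorem~\ref{thm:upper} gives the claim.
\end{proof}

\section{Conclusion}
When the data may anticipate a random-walk drift, the best dimension-free guarantee on the time-averaged error, with one query per round and absolute noise, is exactly \eqref{eq:V}. Under slow drift, federated averaging with $\mu\le1/\delta$ misses it by a factor of order at least $\kappa^{1/4}/\log\kappa$ for large $\kappa$. Local epochs do not close this gap, while a change of filter at the server does. We have not determined the minimax value in a fixed dimension, with several adaptive queries per round, or, when $\sigma>0$, for risks that must be independent of past participation.

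\end{document}
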